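# Core-EP Admissible Dual Matrices and the Components of Tangent Cones to the Nilpotent Variety

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the dual matrices $A+\epsilon B$ that are first-order parts of complex perturbations of $A$ along which the core-EP inverse is continuous. For singular $A$, the possible $B$ form an algebraic cone. Up to a vector space factor, it depends only on the Jordan type $\lambda$ of $A$ at zero, and it is the tangent cone to the variety of nilpotent matrices at a matrix of type $\lambda$. We prove that its irreducible components correspond bijectively to the semistandard Young tableaux of shape $\lambda$ and an explicit content, so that their number is a Kostka number. This answers a question of Panyushev, Premet and Yakimova, previously settled for rectangles, hooks and partitions with two parts. We also count the generically reduced components and list all $\lambda$ for which the cone is irreducible or reduced.

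## 1 Introduction

A dual matrix $\widehat A=A+\epsilon B$, where $\epsilon^2=0$, records a matrix together with a first-order variation. This reading underlies the use of dual generalized inverses in kinematics. Udwadia et al. (2020) showed that the dual Moore–Penrose inverse may fail to exist, and Zhong and Zhang (2023) characterized the existence of the dual Drazin inverse. Sitha et al. (2025) extended the core-EP inverse (Prasad and Mohana 2014) and the core-EP decomposition (Wang 2016) to dual matrices, and proposed perturbation theory as a next step.

Their decomposition separates an invertible block of $\widehat A$ from a dual nilpotent block $\widehat N$. The block $\widehat N$ is nilpotent for every $B$, whereas most actual perturbations destroy nilpotency and make the core-EP inverse blow up. It is therefore natural to ask which $B$ come from perturbations that keep this inverse continuous. We call them admissible. They form a nonlinear cone, whose irreducible components are the different families of such perturbations, to first order.

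For nilpotent $A$, this cone also occurs in Lie theory. Panyushev et al. (2007) proved that it is a complete intersection and related it to the null-cone of the coadjoint representation of the centraliser of $A$. They posed the problem of describing its components, which they called wide open, and conjectured that it is reduced. Brown and Brundan (2009) gave explicit generators for the invariants. For rectangular Jordan types the cone is irreducible, by the appendix of Eisenbud and Frankel to Mustață (2001). Yakimova (2009) found $b+1$ components for the hook $(a,1^b)$ with $a>1$, and $\min(a-b,b)+1$ components for $(a,b)$. She also showed that the cone of type $(4,2)$ is not reduced. We know of no earlier formula for a general partition.

Motivated by the dual core-EP decomposition, we solve this problem over $\mathbb C$. Let $\lambda=(\lambda_1\ge\dots\ge\lambda_r\ge1)$ list the sizes of the Jordan blocks of $A$ at zero, and put $\lambda_{r+1}=0$. Let $\ell\ge2$ be the least integer such that
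$$\lambda_1+\dots+\lambda_{\ell-1}\ge \ell\lambda_\ell .$$
Define $\nu=\nu(\lambda)$ by replacing $\lambda_1,\dots,\lambda_{\ell-1}$ with $\ell$ integers that have the same sum and are as equal as possible. The main contributions are as follows.

- The components are in explicit bijection with the semistandard tableaux of shape $\lambda$ whose content is a fixed rearrangement of $\nu$. Their number is the Kostka number $K_{\lambda\nu}$ (Theorem 5.4).
- This number is at most the dimension of the irreducible $GL_r$-module of highest weight $\lambda$, with equality exactly when $|\lambda|\le(r+1)\lambda_r$ (Theorem 6.1).
- The generically reduced components are counted by a product formula, and the cone is irreducible only for rectangles (Theorem 6.2).
- The cone is reduced exactly when $\lambda$ is a rectangle, a hook, of the form $(a+1,a,\dots,a)$, or satisfies $\lambda_1\le3$ and $\lambda_2\le2$ (Theorem 6.3).

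The proof turns the cone into a family of varieties of the kind introduced by Kottwitz and Viehmann (2012). For a single such variety, Chi (2022) conjectured that the components, modulo the centraliser, are counted by a weight multiplicity. See that paper, Wang (2024) and He (2025) for results on the conjecture. We do not use these results, since we must also follow each component through the family. Our stratification by norms is modelled on the pavings of Goresky et al. (2006) and on the semi-module strata of Hamacher and Viehmann (2018) and Nie (2022). The reduction to one slope follows an idea of Kazhdan and Lusztig (1988). Lemma 4.3 adapts a fixed point argument of McCammond et al. (2019).

Section 2 collects definitions and known results, and Section 3 derives the equations of the cone. Section 4 develops the tools, which are used in Section 5 to find the components. Section 6 treats irreducibility and reducedness, and Section 7 lists remaining problems.

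## 2 Preliminaries

All matrices are complex. We write $[d]=\{1,\dots,d\}$, $\lambda_I=\sum_{i\in I}\lambda_i$ and $\lambda_{\le d}=\lambda_{[d]}$, and we pad partitions with zeros. The Kostka number $K_{\lambda\mu}$ counts semistandard tableaux of shape $\lambda$ and content $\mu$. It is unchanged when $\mu$ is rearranged, and it weakly increases when the partition $\mu$ decreases in dominance order.

Throughout, $A\in\mathbb C^{n\times n}$ is singular, with Jordan type $\lambda$ at zero and index $m=\lambda_1$. Its core-EP inverse $A^{\oplus}$ is the unique $X$ with $(AX)^*=AX$, $AX^2=X$ and $XA^{m+1}=A^m$.

**Lemma 2.1** (Wang 2016). *There are a unitary $U$, a nonsingular $T_1$ and a nilpotent $N$ such that* $U^*AU=\begin{bmatrix}T_1&T_2\\0&N\end{bmatrix}$.

Write $U^*BU=\begin{bmatrix}B_1&B_2\\B_3&B_4\end{bmatrix}$, and let $U_3$ be the solution of $U_3T_1-NU_3=B_3$. Conjugation by the dual unitary matrix $U\left(I+\epsilon\begin{bmatrix}0&-U_3^*\\U_3&0\end{bmatrix}\right)$ makes $A+\epsilon B$ block upper triangular, with lower diagonal block
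$$\widehat N=N+\epsilon N_0,\qquad N_0=B_4-U_3T_2. \tag{2.1}$$
This is the dual core-EP decomposition of Sitha et al. (2025), except that we keep the term $U_3T_2$, which is assumed to vanish there. One always has $\widehat N^{2m}=0$.

**Lemma 2.2** (Gao et al. 2018). *Let $A_i\to A$. Then $A_i^\oplus\to A^\oplus$ if and only if $\operatorname{rank}A_i^n=\operatorname{rank}A^n$ for all large $i$.*

Let $\mathcal O=\mathbb C[[z]]$ and $F=\mathbb C((z))$, with valuation $\operatorname{val}$. A *cylinder* in $\mathcal O^k$ is the preimage of a constructible subset of $(\mathcal O/z^q)^k$ for some $q$. Its codimension and components are computed modulo $z^q$, and do not depend on $q$. A *very general* point of an irreducible cylinder is a point outside a given countable family of cylinders of larger codimension. Such points exist because $\mathbb C$ is uncountable.

The next lemma is a form of the change of variables lemma of Denef and Loeser (1999).

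**Lemma 2.3.** *Let $\Phi:\mathcal O^k\to\mathcal O^k$ be a polynomial map, and let $C$ be a cylinder on which $\det\Phi'$ has constant finite valuation $e$. Then $\Phi(C)$ is a cylinder of codimension $\operatorname{codim}C+e$.*

*Proof.* Take $q$ large and $x\in C$. By Hensel's lemma, $\Phi$ maps $x+z^q\Phi'(x)^{-1}\mathcal O^k\subset C$ bijectively onto $\Phi(x)+z^q\mathcal O^k$. The lattice $\Phi'(\cdot)^{-1}\mathcal O^k$ is constant on this set. The fibres of $\Phi|_C$ are finite, since they consist of simple solutions of a polynomial system over $F$. Hence, modulo $z^q$, each fibre of $C\to\Phi(C)$ is a finite union of affine spaces of dimension $e$. ∎

## 3 Admissible dual matrices

**Definition 1.** The dual matrix $A+\epsilon B$ is *admissible* if there are matrices $A_i$ and nonzero complex numbers $t_i\to0$ such that $(A_i-A)/t_i\to B$ and $A_i^\oplus\to A^\oplus$. The set of all such $B$ is denoted by $\mathcal C(A)$.

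For a square matrix $X=(x_{ii'})$ over $\mathcal O$, with principal submatrices $X_I$, put
$$f_d(X)=\sum_{|I|=d}z^{\lambda_{\le d}-\lambda_I}\det X_I .$$
If $X$ has size at least $r$ and $D=\operatorname{diag}(z^{\lambda_1},z^{\lambda_2},\dots)$ has the same size, then
$$\det(D-tX)=\sum_{d\geq 0}(-t)^dz^{|\lambda|-\lambda_{\le d}}f_d(X). \tag{3.1}$$
If $I$ contains an index $i\ge d$, then $\lambda_{\le d}-\lambda_I\ge\lambda_d-\lambda_i$. Thus $f_d(X)\bmod z^{\lambda_d}$ depends only on the image of $X$ in
$$E_\lambda=\bigoplus_{i,i'\le r}\mathcal O/z^{\min(\lambda_i,\lambda_{i'})}.$$
Let $\mathcal N_\lambda\subset E_\lambda$ be the scheme defined by the $|\lambda|$ scalar equations
$$f_d(X)\equiv0\pmod{z^{\lambda_d}},\qquad 1\le d\le r. \tag{3.2}$$

We first apply the antidiagonal degeneration, as in Knutson (2009).

**Lemma 3.1.** *Let $X$ have size $s$, and let $\tau_1,\dots,\tau_s\ge0$. The coefficients of $z^l$ in $f_d(X)$, for $1\le d\le s$ and $0\le l<\tau_d$, form a regular sequence of homogeneous polynomials. If all $\tau_d\le1$, they generate a radical ideal.*

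*Proof.* Give every coefficient of $x_{ii'}$ the weight $ii'$. By the rearrangement inequality, the part of $f_d$ of least weight is $\pm\prod_{i\le d}x_{i,d+1-i}$. These products involve disjoint sets of variables. The $d$-th vanishes modulo $z^{\tau_d}$ exactly when the valuations of its factors add up to at least $\tau_d$, which is a condition of codimension $\tau_d$. Dimension cannot drop under degeneration, so the original equations have codimension $\sum\tau_d$. If all $\tau_d\le1$, the leading terms are coprime squarefree monomials, so the ideal is radical. ∎

Choose a Smith form $zI-A=PDQ$ with $P,Q\in GL_n(\mathcal O)$, and let $X(B)\in E_\lambda$ be the image of $P^{-1}BQ^{-1}$. For nilpotent $A$, the equivalence of (i) and (ii) below is essentially Corollary 5.5 of Panyushev et al. (2007).

**Theorem 3.2.** *The linear map $B\mapsto X(B)$ is onto $E_\lambda$, and the following are equivalent:*

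*(i) $A+\epsilon B$ is admissible;*

*(ii) $X(B)\in\mathcal N_\lambda$;*

*(iii) the dual nilpotent block $\widehat N$ in (2.1) is admissible.*

*Proof.* Through $P$ and $Q$, the space $E_\lambda$ is the quotient of $\mathcal O^{n\times n}$ by the left and right multiples of $zI-A$. This quotient is killed by $z^m$, and $zC=AC=CA$ holds in it. So the map is onto, and it kills all commutators $AC-CA$.

(i)⇔(ii): By Lemma 2.2, $\mathcal C(A)$ is the cone of limits of secants at $A$ to the variety
$$\{A':\ z^{|\lambda|}\text{ divides }\det(zI-A')\}.$$
This cone is the zero set of the lowest-degree forms at $A$ of the elements of a defining ideal (Whitney 1965). The variety is defined by the first $|\lambda|$ coefficients of $\det(D-P^{-1}(A'-A)Q^{-1})$. By (3.1), their lowest-degree forms are the equations (3.2), up to sign. These form a regular sequence, so they generate all the lowest-degree forms.

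(ii)⇔(iii): Condition (ii) says that $\det(zI-A-tB)$ lies in the ideal of $\mathbb C[[z,t]]$ generated by $z^{|\lambda|}$ and the monomials $t^dz^{|\lambda|-\lambda_{\le d-1}}$, $d\ge1$. After adding a commutator to $B$, we may assume that $U^*BU$ is block upper triangular with lower block $N_0$. The determinant is then a unit times $\det(zI-N-tN_0)$. ∎

Thus $\mathcal C(A)$ is the product of $\mathcal N_\lambda$ and a vector space, and we give it this scheme structure. For nilpotent $A$, a dimension count identifies $E_\lambda$ with $\mathfrak{gl}_n/[A,\mathfrak{gl}_n]$, the dual of the centraliser of $A$. Then $\mathcal N_\lambda$ is the null-cone of Panyushev et al. (2007).

**Example 1.** Let $A$ be the $3\times3$ matrix unit $E_{12}$, so that $\lambda=(2,1)$. Then $A+\epsilon B$ is admissible exactly when $\operatorname{tr}B=b_{21}=b_{23}b_{31}=0$. There are two components. The directions $E_{23}$ and $E_{31}$ are admissible, but their sum is not.

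## 4 Norms, trajectories and chains

In this section we fix integers $s\ge1$ and $k_1,\dots,k_m\in[0,s]$, and nonnegative integers $b_0=0,b_1,\dots,b_s=\sum k_j$. Put $M=\mathcal O^{s\times s}$ and $G=GL_s(\mathcal O)$. A bar denotes reduction modulo $z$. Sums over $d$ run from $1$ to $s$.

Let $H$ be the greatest convex function on $[0,s]$ with $H(d)\le b_d$ for $0\le d\le s$. Set
$$\alpha_d=\lceil H(d)\rceil-\lceil H(d-1)\rceil,\qquad \beta=\sum_d\big(b_d-\lceil H(d)\rceil\big),\qquad \kappa=\sum_j\binom{k_j}2. \tag{4.1}$$
Cut the graph of $H$ at all its lattice points. The $c$-th piece has width $p_c$ and slope $\sigma_c=a_c/p_c$, in lowest terms.

Let $\mathcal P$ be the cylinder of tuples $\gamma=(\gamma_c)$ of monic polynomials over $\mathcal O$, of degrees $p_c$, of the form
$$\gamma_c=t^{p_c}-u_cz^{a_c}+\text{terms of higher weight}.$$
Here $z$ has weight $1$ and $t$ has weight $\sigma_c$. We require that $u_c\ne0$, and that the $u_c$ belonging to the same slope be distinct. Each $\gamma_c$ is irreducible over $F$. Put $\pi(\gamma)=\prod_c\gamma_c$.

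By the Newton–Puiseux theorem, $\pi(\mathcal P)$ consists of the polynomials $\sum_{d=0}^s(-1)^de_dt^{s-d}$, with $e_0=1$, that have Newton polygon $H$ and separable edge polynomials. Let $\mathcal B\subset\pi(\mathcal P)$ be defined by $\operatorname{val}e_d\ge b_d$ for all $d$.

Inside the box $\{\operatorname{val}e_d\ge b_d\}$, the set $\mathcal B$ is given by the nonvanishing of a polynomial in the coefficients of $z^{b_d}$ in $e_d$. It is nonempty, since the edge polynomials can be made binomials. So $\mathcal B$ is irreducible, of codimension $\sum b_d$.

**Lemma 4.1.** *Every component $R$ of $\pi^{-1}(\mathcal B)$ has codimension $\beta$ in $\mathcal P$ and satisfies $\pi(R)=\mathcal B$.*

*Proof.* The Jacobian of $\pi$ is $\pm\prod_{c<c'}\operatorname{Res}(\gamma_c,\gamma_{c'})$, of valuation $\sum_{c<c'}a_cp_{c'}$. Adding the codimension $\sum_c\sum_{i=1}^{p_c}\lceil i\sigma_c\rceil$ of $\mathcal P$ gives $\sum\lceil H(d)\rceil$. By Lemma 2.3,
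$$\sum\lceil H(d)\rceil+\operatorname{codim}_{\mathcal P}R=\operatorname{codim}\pi(R)\ge\sum b_d .$$
Since $\pi^{-1}(\mathcal B)$ is cut out in $\mathcal P$ by $\beta$ equations, equality holds. Hence every dense subcylinder of any component has dense image in $\mathcal B$.

The fibres of $\pi$ are the orbits of the finite group $W$ that permutes factors of equal slope. If a component $R'$ were not a translate of $R$, then $\pi(R'\setminus WR)$ and $\pi(R)$ would be disjoint dense subcylinders of $\mathcal B$. This is impossible, so $\pi^{-1}(\mathcal B)=WR$. ∎

Next we use norms in the additive sense, following Goldman and Iwahori (1963). Order $\mathbb R^2$ lexicographically, and identify a real number $\eta$ with $(0,\eta)$. For $y\in(\mathbb R^2)^s$ and $v\in F^s$, put
$$\phi_y(v)=\min_i(\operatorname{val}v_i+y_i).$$
A *norm* is a function $\phi_y\circ g$ with $g\in GL_s(F)$. We call $y$ *regular* if no difference $y_i-y_{i'}$ with $i\ne i'$ is an integer. The weakly increasing rearrangement of $y$ is $\operatorname{sort}(y)$.

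The stabilizer of $\phi_y$ in $G$ is
$$G_y=\{g\in G:\operatorname{val}g_{ii'}+y_i\ge y_{i'}\text{ for all }i,i'\}.$$
For sorted $y$, it contains the group $\mathcal L$ of constant invertible lower triangular matrices. If $y$ is also regular, its reduction modulo $z$ is $\mathcal L$.

Let $M_k$ be the set of $X\in M$ with $\operatorname{val}\det X=\operatorname{corank}\bar X=k$. For $J\subset[s]$, let $1_J$ be its indicator vector, let $z^J$ be the diagonal matrix with $z$ in the positions $J$ and $1$ elsewhere, and put $J(d)=|J\cap[d]|$.

**Lemma 4.2.** *(i) Every norm $\phi$ equals $\phi_y\circ g$ with $g\in G$ and a unique sorted $y$, called its type. If two norms differ by at most a real number $\eta$, so do the entries of their types.*

*(ii) The set $M_k$ is the disjoint union of the sets $M_J=\mathcal Lz^JG$ with $|J|=k$, and*
$$\operatorname{codim}_MM_J=\binom k2+\sum_dJ(d).$$
*If $y$ is sorted and $X\in M_J$, then $\phi_y\circ X$ has type $\operatorname{sort}(y+1_J)$.*

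*Proof.* (i) Write $\phi=\phi_y\circ g$, and choose an entry of $g$ that minimizes $\operatorname{val}g_{ii'}+y_i$. Clear its row by column operations over $\mathcal O$, and clear its column by row operations that preserve $\phi_y$. By induction $g$ becomes monomial. This proves existence, and it changes $y$ only by a permutation and by integers.

For $\xi\in\mathbb R^2$, the reduction of $\{v\in\mathcal O^s:\phi(v)\ge\xi\}$ has dimension $\#\{i:y_i\ge\xi\}$, where $y$ is the type. This gives the other two assertions.

(ii) For $X\in M_k$, the coset $XG$ is determined by $\operatorname{im}\bar X$. So the stated decomposition is the Schubert decomposition of the Grassmannian. The codimension of $M_J$ is
$$k^2+\#\{(i,i'):i\in J,\ i'\notin J,\ i<i'\},$$
which equals the stated number. The last assertion follows from $\mathcal L\subset G_y$. ∎

**Definition 2.** A *word* is a sequence $\omega=(J_1,\dots,J_m)$ of subsets of $[s]$ with $|J_j|=k_j$. We put $\omega(d)=\sum_jJ_j(d)$. A *trajectory following* $\omega$ is a sequence $y=(y^0,\dots,y^m)$ of sorted vectors such that $y^j_d$ has first coordinate $H(d)-H(d-1)$ and
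$$y^j=\operatorname{sort}(y^{j-1}+1_{J_j}),\qquad y^m_d=y^0_d+H(d)-H(d-1).$$
It is *regular* if $y^0$, and hence every $y^j$, is regular.

For such a trajectory, the real numbers
$$\delta^j_d=J_j(d)+\sum_{i\le d}(y_i^{j-1}-y_i^j)$$
are nonnegative, and $\sum_j\delta_d^j=\omega(d)-H(d)$. Hence $\omega(d)\ge\lceil H(d)\rceil$.

A word is *tight* if $\omega(d)=\lceil H(d)\rceil$ for all $d$, that is, if each letter $d$ occurs $\alpha_d$ times. If a trajectory follows a tight word, then
$$\sum_j\delta^j_d<1,\qquad J_j(d)=\Big\lceil\sum_{i\le d}(y^j_i-y_i^{j-1})\Big\rceil. \tag{4.2}$$
In particular, a trajectory follows at most one tight word.

**Lemma 4.3.** *Suppose that $H$ has only one piece, so that $s=p$ and $\sigma=a/p$ in lowest terms. Then every tight word is followed by a trajectory. This trajectory is regular, and it is unique up to adding a real constant.*

*Proof.* We drop the constant first coordinates. On the cone of sorted $y\in\mathbb R^p$ with sum zero, apply the $m$ steps of the word and then subtract $\sigma$ from every entry. This defines a self-map $\Psi$ of the cone that does not increase Euclidean distances. We must show that it has a unique fixed point.

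Each step changes the sorted entries by at most $1$, so
$$\|\Psi(y)\|^2=\|y\|^2+2\sum_i\alpha_iy_i+O(1).$$
Summation by parts gives
$$\sum_i\alpha_iy_i=-\sum_{d<p}(\lceil d\sigma\rceil-d\sigma)(y_{d+1}-y_d)\le-\frac{y_p-y_1}{p}.$$
So $\Psi$ preserves the intersection of the cone with a large ball, and Brouwer's theorem gives a fixed point.

The $p$ residues modulo $1$ of a fixed point are invariant under adding $a/p$. They therefore form a coset of $\frac1p\mathbb Z/\mathbb Z$. Thus fixed points are regular and form a discrete set. This set is also convex, because $\Psi$ does not increase Euclidean distances, so it is a single point. ∎

**Example 2.** Take $s=3$, $\sigma=4/3$ and $\omega=(\{1,2\},\{1,3\})$. The trajectory is
$$(0,\tfrac23,\tfrac43)\to(1,\tfrac43,\tfrac53)\to(\tfrac43,2,\tfrac83).$$

A *chain* is a tuple $\mathbf X=(X_1,\dots,X_m)\in\prod_jM_{k_j}$. We write $Y=X_1\cdots X_m$, and we let $\Sigma$ be the cylinder of chains whose characteristic polynomial $\chi_Y$ lies in $\mathcal B$. The group $G^m$ acts on $\Sigma$ by $X_j\mapsto g_{j-1}X_jg_j^{-1}$, where $g_m=g_0$.

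Let $\iota(\sigma,\eta)=(\sigma,\eta+\sigma)$. A norm $\phi$ is *adapted* to $Y$ if $\phi\circ Y=\iota\circ\phi$. Suppose that $\chi_Y=\pi(\gamma)$, and put $V_c=\ker\gamma_c(Y)$. Each $V_c$ is a line over the valued field $F[t]/(\gamma_c)$. A choice of generator transports the valuation to a function $\psi_c:V_c\setminus0\to\frac1{p_c}\mathbb Z$.

**Lemma 4.4.** *The norms adapted to $Y$ are exactly*
$$\phi^\theta\Big(\sum_cv_c\Big)=\min_{v_c\neq0}\big(\sigma_c,\ \psi_c(v_c)+\theta_c\big),\qquad v_c\in V_c,$$
*where $\theta=(\theta_c)$ is an arbitrary real tuple.*

*Proof.* These norms are adapted, because $t$ has valuation $\sigma_c$ in $F[t]/(\gamma_c)$.

Conversely, let $\phi$ be adapted. Its first coordinate defines a $Y$-stable filtration, and $\phi$ is determined by the real norms that it induces on the successive quotients. On the quotient labelled $\sigma=a/p$, the operator $Y$ adds $\sigma$ to the norm. Its eigenvalues there have valuation $\sigma$, so this quotient is $\bigoplus_{\sigma_c=\sigma}V_c$.

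On this quotient, $z^{-a}Y^p$ is an isometry. Its characteristic polynomial on $V_c$ is integral and reduces to $(t-u_c)^p$. These reductions are pairwise coprime, so the projections onto the $V_c$ lie in $\mathcal O[z^{-a}Y^p]$ and do not decrease the norm. The norm is therefore the minimum of its restrictions to the $V_c$.

Finally, for $0\ne v\in V_c$, the norms of $v,Yv,\dots,Y^{p-1}v$ are distinct modulo $\mathbb Z$. So the restriction to $V_c$ is determined by $\phi(v)$. ∎

For $\mathbf X\in\Sigma$, let $y^j(\mathbf X,\theta)$ be the type of $\phi^\theta\circ X_1\cdots X_j$. By Lemma 4.2, $y(\mathbf X,\theta)$ is a trajectory that depends continuously on $\theta$. It is regular when the $\theta_c$ belonging to the same slope are distinct modulo $\frac1{p_c}\mathbb Z$.

Now fix a regular trajectory $y$. It follows exactly one word $\omega$. Its *pattern* is the set of chains
$$\Pi(y)=\{\mathbf X:\phi_{y^{j-1}}\circ X_j=\phi_{y^j}\text{ for all }j\}=\prod_j\mathcal Lz^{J_j}w_jG_{y^j}, \tag{4.3}$$
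where $w_j$ is the permutation matrix that sorts $y^{j-1}+1_{J_j}$. A chain $\mathbf X\in\Sigma$ lies in $G^m\cdot\Pi(y)$ exactly when $y=y(\mathbf X,\theta)$ for some $\theta$. To see this, write $\phi^\theta\circ X_1\cdots X_j=\phi_{y^j}\circ g_j$, and note that adaptedness allows $g_m=g_0$.

Chains in $\Pi(y)$ are block lower triangular, with one diagonal block for each slope. Consider the block of slope $\sigma=a/p$. The residues of its $y_i^0$ modulo $\mathbb Z$ are distinct and invariant under adding $\sigma$. So its indices fall into *classes* of size $p$, according to $y^0_i\bmod\frac1p\mathbb Z$. We number all the classes so that class $c$ has slope $\sigma_c$.

In this block, give $z^lE_{ii'}$ the weight $l+y^0_i-y^0_{i'}$. All terms of $Y$ in the block have weight at least $\sigma$, and all terms of its inverse have weight at least $-\sigma$. By regularity, the terms of weight $\sigma$ form an invertible monomial matrix that permutes each class cyclically. Let $u_cz^a$ be the product of its entries on class $c$. The characteristic polynomial of the block then has lowest-weight part $\prod_c(t^p-u_cz^a)$.

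Let $\Pi^\circ(y)\subset\Pi(y)$ be the open set on which the $u_c$ belonging to the same slope are distinct. There the factors of $\chi_Y$ are numbered by the classes, which gives a map $\gamma:\Pi^\circ(y)\to\mathcal P$. For $g\in G_{y^0}=G_{y^m}$, write $\mathbf Xg=(X_1,\dots,X_{m-1},X_mg)$.

**Lemma 4.5.** *Suppose that $H$ is linear. For every $\mathbf X\in\Pi(y)$, each element of $\mathcal P$ equals $\gamma(\mathbf Xg)$ for some $g\in G_{y^0}$. After truncating $\mathcal P$ at any weight, and $\Pi^\circ(y)$ at a sufficiently high power of $z$, the map $\gamma$ is smooth and surjective with irreducible fibres.*

*Proof.* Write $g=g_0(I+\Delta)$, where $g_0$ is constant and diagonal, and $\Delta$ is an arbitrary element of $M$ whose terms have positive weight. Passing from $\mathbf X$ to $\mathbf Xg$ multiplies $u_c$ by the product of the entries of $g_0$ on class $c$. So $u_c$ can be used as a coordinate in place of one of these entries.

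The other coefficients of $\gamma_c$ are indexed by the positive $w\in\frac1p\mathbb Z$. Indeed, exactly one monomial of degree less than $p$ in $t$ has weight $a+w$. Call its coefficient $\gamma_{c,w}$. Since the $u_c$ are distinct, the equation $\prod\gamma_c=\chi_{Yg}$ determines the $\gamma_{c,w}$ recursively. They are regular functions of $\mathbf X$, $g_0$ and the terms of $\Delta$ of weight at most $w$.

Let $S_c$ be the part of $Yg_0$ of weight $\sigma$ on class $c$. Let $\Delta_{c,w}$ be the part of $\Delta$ of weight $w$ on that class. We have
$$\operatorname{adj}(tI-S_c)\,S_c=\sum_{l=1}^pt^{p-l}S_c^l .$$
Hence the terms of $\Delta$ of weight $w$ contribute
$$-\sum_{l=1}^pt^{p-l}\operatorname{tr}(S_c^l\Delta_{c,w})$$
to the part of $\gamma_c$ of weight $a+w$. Since $S_c$ is cyclic, every entry of $\Delta_{c,w}$ occurs here with a nowhere vanishing coefficient.

At least one such entry is available in $M$. Take the least index $i$ of class $c$, and the index $i'$ with $y^0_{i'}\equiv y^0_i-w\pmod{\mathbb Z}$. The term of weight $w$ in position $(i,i')$ has exponent $w+y_{i'}^0-y_i^0>0$. So $\gamma_{c,w}$ can be used as a coordinate in place of this term.

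In the new coordinates, $(\mathbf X,g)\mapsto\gamma(\mathbf Xg)$ is a projection whose fibre is the product of $\Pi(y)$, a torus and an affine space. This proves the first assertion. By (4.3), the truncations of $\Pi(y)$ are smooth and irreducible. The projection factors through the smooth surjection $(\mathbf X,g)\mapsto\mathbf Xg$, and the second assertion follows. ∎

**Theorem 4.6.** *Let $y$ be a regular trajectory following $\omega$, with numbered classes, and let $R$ be a component of $\pi^{-1}(\mathcal B)$. Then*
$$\Sigma(y,R)=G^m\cdot\{\mathbf X\in\Pi^\circ(y):\gamma(\mathbf X)\in R\}$$
*is an irreducible cylinder. Its codimension in $M^m$ is*
$$\kappa+\sum_db_d+\sum_d\big(\omega(d)-\lceil H(d)\rceil\big).$$

*Proof.* For each slope $\sigma$, let $s_\sigma$ be the size of its block. Let $J_j^\sigma$ be the part of $J_j$ in that block, renumbered from $1$, and put $k_{j\sigma}=|J_j^\sigma|$.

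The corank of a block triangular matrix is at most the sum of the coranks of its diagonal blocks, and corank modulo $z$ is at most the valuation of the determinant. Hence, for $\mathbf X\in\Pi(y)$, the diagonal blocks $X_j^\sigma$ lie in the corresponding sets $M_{k_{j\sigma}}$. They form chains in the patterns of the one-slope parts of $y$.

*Step 1: diagonal blocks.* Let $Z_0$ be the set of block diagonal chains in $\Pi^\circ(y)$ with $\gamma\in R$. By Lemma 4.1, and Lemma 4.5 applied to each slope, $Z_0$ is irreducible of codimension $\beta$ in the product of the one-slope patterns.

Let $G'\subset G$ be the block diagonal subgroup, and put $G'_j=G'\cap G_{y^j}$. By Lemma 4.2 and (4.3), the product of the patterns has codimension $\sum_j\dim G'/G'_j$ in $\prod_{j,\sigma}M_{J_j^\sigma}$.

The set $Z_0$ is stable under $\prod_jG'_j$. Consider the map
$$(G')^m\times^{\prod_jG'_j}Z_0\longrightarrow Z_1:=(G')^m\cdot Z_0 .$$
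A point in the fibre over $\mathbf X$ is determined by a norm of type $y^0$ adapted to $Y$. By Lemma 4.4 there are only countably many such norms, since the type leaves countably many choices for each $\theta_c$. So the fibres have dimension zero. Thus $Z_1$ is irreducible, and its codimension among block diagonal tuples is
$$\beta+\sum_{j,\sigma}\Big[\binom{k_{j\sigma}}2+\sum_{d=1}^{s_\sigma}J_j^\sigma(d)\Big]. \tag{4.4}$$

*Step 2: blocks below the diagonal.* Let $Z_2$ be the set of block lower triangular chains whose diagonal lies in $Z_1$. The condition $X_j\in M_{k_j}$ says that the rank of $\bar X_j$ is the sum of the ranks of its diagonal blocks.

Locally on $Z_1$, choose maximal invertible minors in these blocks. The condition then says that the Schur complement vanishes, which expresses $\sum_{\sigma<\sigma'}k_{j\sigma}k_{j\sigma'}$ entries in terms of the others. So $Z_2\to Z_1$ is a bundle of affine spaces, and $Z_2$ is irreducible. Its codimension among block lower triangular tuples exceeds (4.4) by
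$$\sum_j\sum_{\sigma<\sigma'}k_{j\sigma}k_{j\sigma'}. \tag{4.5}$$

*Step 3: conjugation.* We have $\Sigma(y,R)=G^m\cdot Z_2$, which is irreducible. The set $Z_2$ is stable under the block lower triangular subgroup of $G^m$. Hence $\Sigma(y,R)$ is a finite union of translates, by permutation matrices, of $\mathcal U^m\cdot Z_2$. Here $\mathcal U\subset G$ is the block upper unitriangular subgroup.

The action map from $\mathcal U^m\times\{\text{block lower triangular tuples}\}$ to $M^m$ is polynomial. Up to a unit, its Jacobian is the determinant of
$$(\xi_j)\longmapsto\big(\text{strictly block upper part of }\xi_{j-1}X_j-X_j\xi_j\big),\qquad \xi_m=\xi_0,$$
on tuples of strictly block upper triangular matrices. This map is triangular when blocks are ordered by their distance from the diagonal. On the block $(\sigma,\sigma')$ it acts by $\xi_{j-1}X_j^{\sigma'}-X_j^\sigma\xi_j$.

Eliminating $\xi_1,\dots,\xi_{m-1}$ shows that the determinant on this block is, up to sign, that of $\xi\mapsto\xi Y^{\sigma'}-Y^\sigma\xi$. This is the resultant of the two characteristic polynomials, and it has valuation $s_\sigma s_{\sigma'}\sigma$. By Lemma 2.3, $\Sigma(y,R)$ is a cylinder, and the codimension increases by
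$$\sum_{\sigma<\sigma'}s_\sigma s_{\sigma'}\sigma. \tag{4.6}$$

Since $\sum_jk_{j\sigma}=s_\sigma\sigma$, the sum of (4.4), (4.5) and (4.6) is $\beta+\kappa+\sum_d\omega(d)$, as required. ∎

## 5 Irreducible components

From now on, $s=r+1$ and $k_1\ge\dots\ge k_m$ are the column lengths of $\lambda$. Put
$$h_d=|\lambda|-\lambda_{\le s-d}=\sum_j\max(0,d+k_j-s).$$
Fix integers $\tau_1,\dots,\tau_r\ge0$, and take
$$b_0=0,\qquad b_d=h_d+\tau_{s-d}\quad(1\le d\le r),\qquad b_s=|\lambda|. \tag{5.1}$$

We say that $\mathbf X\in\Sigma$ *has word* $\omega$ if $\omega$ is tight and $y(\mathbf X,\theta)$ follows $\omega$ for every $\theta$. By Lemma 4.4, this notion does not depend on how the factors of $\chi_Y$ are numbered. This independence is what keeps the components distinct as $\chi_Y$ varies.

**Theorem 5.1.** *The very general points of each component of $\Sigma$ have a common word. This gives a bijection from the components of $\Sigma$ to the tight words.*

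*Proof.* *Step 1: codimension.* For every chain, $\bigwedge^dY$ is divisible by $z^{h_d}$. So $\Sigma$ is open in a subset of $\prod M_{k_j}$ defined by $\sum(b_d-h_d)$ equations. Each component therefore has codimension at most
$$\sum_jk_j^2+\sum_d(b_d-h_d)=\kappa+\sum_db_d$$
in $M^m$. On the other hand, $\Sigma$ is covered by the countably many sets $\Sigma(y,R)$ with $y$ regular and rational. By Theorem 4.6, every component has codimension exactly $\kappa+\sum b_d$. Moreover, $\Sigma(y,R)$ is dense in a component exactly when the word of $y$ is tight.

*Step 2: a very general point has a word.* A very general point $\mathbf X$ of a component lies in no rational $\Sigma(y,R)$ with a nontight word. Thus $y(\mathbf X,\theta)$ follows a tight word for a dense set of $\theta$.

For each tight $\omega$, the set of $\theta$ for which $y(\mathbf X,\theta)$ follows $\omega$ is closed. These finitely many closed sets therefore cover the space of all $\theta$, and they are disjoint by (4.2). That space is connected, so $\mathbf X$ has a word.

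*Step 3: every tight word occurs.* Fix a tight word $\omega$ and a component $R$ of $\pi^{-1}(\mathcal B)$. The letters lying under the $c$-th piece of $H$ form a tight word for that piece. Let $\eta^c$ be its trajectory from Lemma 4.3. Choose the additive constants so that the concatenation of the $\eta^c$ is regular.

For a large integer $L$, the concatenation $y(L)$ of the $\eta^c+cL$ is a regular trajectory following $\omega$. Its class $c$ consists of the indices under the $c$-th piece. By Step 1, $\Sigma(y(L),R)$ is dense in a component. By Step 2 and (4.2), the very general points of that component have word $\omega$.

*Step 4: the word determines the component.* Let $\mathbf X$ have word $\omega$. We claim that $\mathbf X\in\Sigma(y(L),R)$ for all large $L$. By Lemma 4.1, we may number the factors of $\chi_Y$ so that $\gamma\in R$.

Put $\Lambda_j=X_1\cdots X_j\mathcal O^s$. Choose a basis of $\Lambda_j$ compatible with the flag $V_{\ge c}=\bigoplus_{c'\ge c}V_{c'}$. By Lemma 4.2(i), we may arrange that its images in $V_{\ge c}/V_{>c}\cong V_c$ diagonalize $\psi_c$. If all the gaps $\theta_{c+1}-\theta_c$ are large, the unipotent map that sends these images to the basis vectors preserves $\phi^\theta$.

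For such $\theta$, the trajectory $y(\mathbf X,\theta)$ is therefore a concatenation of sequences $\zeta^c+\theta_c$, where $\zeta^c$ does not depend on $\theta$. Since it follows $\omega$, Lemma 4.3 shows that $\zeta^c-\eta^c$ is constant. Hence, for every large $L$, we can choose $\theta$ with $y(\mathbf X,\theta)=y(L)$.

The two numberings of the factors agree. Indeed, the nonzero vectors of $V_c$ have their norms in class $c$, and $z^{-a_c}Y^{p_c}$ acts on them as $u_c$, up to vectors of larger norm. This proves the claim.

Now choose a very general point $\mathbf X$ of a component $C$, lying on no other component, and let $\omega$ be its word. The claim shows that $C$ is the closure of $\Sigma(y(L),R)$ for all large $L$. So every component arises in Step 3, and it is determined by $\omega$. ∎

Regard a word as a filling of the diagram of $\lambda$, with column $j$ listing $J_j$ in increasing order. The filling is semistandard exactly when $J_j(d)\ge J_{j+1}(d)$ for all $j<m$ and all $d$. Let $D=\operatorname{diag}(z^{\lambda_1},\dots,z^{\lambda_r},1)$.

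**Theorem 5.2.** *The component of $\Sigma$ with word $\omega$ meets the open set $\{Y\in GDG\}$ if and only if $\omega$ is semistandard.*

*Proof.* The quotient $\Lambda_{j-1}/\Lambda_j$ has dimension $k_j$ and is killed by $z$. Hence $Y\in GDG$ exactly when
$$\Lambda_j=z^j\mathcal O^s+Y\mathcal O^s\quad\text{for all }j. \tag{5.2}$$
Equivalently, $z\Lambda_{j-1}+\Lambda_{j+1}=\Lambda_j$ for $1\le j<m$. This is the open condition
$$\ker\bar X_j+\operatorname{im}\bar X_{j+1}=\mathbb C^s\qquad(1\le j<m). \tag{5.3}$$

Let $y=y(L)$ be as above. By Lemma 4.5, applied to each slope, any chain in $\Pi(y)$ can be moved into $\Sigma(y,R)$ by multiplying $X_m$ on the right by a block diagonal element of $G_{y^0}$. This does not affect (5.3). So it suffices to decide whether (5.3) holds somewhere on $\Pi(y)$.

Let $J_j^+$ be the set of positions in $y^j$ of the entries that were raised at step $j$. By (4.3), $\ker\bar X_j$ and $\operatorname{im}\bar X_j$ run independently through the $\mathcal L$-orbits of the coordinate subspaces indexed by $J_j^+$ and by $[s]\setminus J_j$. Thus (5.3) can be achieved exactly when, for each $j$, a generic lower triangular matrix has full row rank on the rows $J_{j+1}$ and the columns $J_j^+$. This means that
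$$J_j^+(d)\ge J_{j+1}(d)\quad\text{for all }j<m\text{ and all }d. \tag{5.4}$$
Raised entries can only move to the right, so $J_j(d)\ge J_j^+(d)$. Hence (5.4) implies that $\omega$ is semistandard.

Conversely, let $\omega$ be semistandard, and suppose that (5.4) fails for some $j$ on a maximal interval $d_1\le d\le d_2$. Since $k_j\ge k_{j+1}$, we have $d_2<s$. By maximality, $d_1\in J_{j+1}$ and $d_2+1\notin J_{j+1}$. So some $d$ in the interval satisfies $d\in J_{j+1}$ and $d+1\notin J_{j+1}$. Exchanging the entries $d$ and $d+1$ of $y^j+1_{J_{j+1}}$ shows that
$$\delta_d^{j+1}\ge y_d^j+1-y^j_{d+1}.$$
Also $J_j(d)\ge J_{j+1}(d)>J_j^+(d)$. So the first $d$ entries of $y^{j-1}+1_{J_j}$ are not its $d$ smallest entries, and therefore
$$\delta_d^j\ge y^j_{d+1}-y^j_d .$$
Adding the two inequalities contradicts (4.2). ∎

**Theorem 5.3.** *Let $\alpha$ be given by (4.1) and (5.1). The components of*
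$$Z(\tau)=\{X\in M:f_d(X)\equiv0\bmod z^{\tau_d},\ 1\le d\le r\}$$
*are in bijection with the semistandard tableaux of shape $\lambda$ and content $\alpha$. The tableau of a component is the word of the chain*
$$\big(X^{-1}z^{[k_1]},\ z^{[k_2]},\ \dots,\ z^{[k_m]}\big) \tag{5.5}$$
*at a very general point $X$ of that component.*

*Proof.* By Lemma 3.1, the equations of $Z(\tau)$ remain a homogeneous regular sequence when we append the coefficients of $z^{\tau_d}$ in $f_d$, for $d\le r$, and the constant term of $f_s=\det X$. These $s$ functions are therefore algebraically independent on every component of $Z(\tau)$.

For $X\in G$, formula (3.1) shows that the coefficients of the characteristic polynomial of $X^{-1}D$ are
$$e_{s-d}=z^{h_{s-d}}f_d(X)/f_s(X)\qquad(0\le d\le r),$$
where $f_0=1$. It follows that $Z^\circ=\{X\in G:\chi_{X^{-1}D}\in\mathcal B\}$ is open and dense in $Z(\tau)$.

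Consider the following two maps on $G^{m+1}$:
$$(g_0,\dots,g_m)\mapsto g_0^{-1}g_m,\qquad (g_0,\dots,g_m)\mapsto\big(g_{j-1}z^{[k_j]}g_j^{-1}\big)_{j=1}^m .$$
The first is onto $G$. Since $D=\prod_jz^{[k_j]}$, condition (5.2) shows that the second is onto the set of chains with $Y\in GDG$.

Modulo a high power of $z$, both are orbit maps with connected stabilizers. For the second map, this holds because the stabilizer is the group of units of a finite-dimensional algebra. Moreover, $Y=g_0Dg_m^{-1}$ is conjugate to $(g_0^{-1}g_m)^{-1}D$. So $Z^\circ$ and $\Sigma\cap\{Y\in GDG\}$ have the same preimage in $G^{m+1}$, and their components correspond.

The fibre of the first map over $X$ is sent to the $G^m$-orbit of (5.5). The result now follows from Theorems 5.1 and 5.2. ∎

We can now prove the main result. Let $\ell$ and $\nu$ be as in the Introduction, and put $\sigma=\lambda_{\le\ell-1}/\ell$.

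**Theorem 5.4.** *Let $A$ be a singular complex matrix with Jordan type $\lambda$ at zero. The irreducible components of $\mathcal C(A)$, and those of $\mathcal N_\lambda$, are in bijection with the semistandard tableaux of shape $\lambda$ and content*
$$\big(\lambda_r,\dots,\lambda_\ell,\ \lceil\sigma\rceil,\ \lceil2\sigma\rceil-\lceil\sigma\rceil,\ \dots,\ \lceil\ell\sigma\rceil-\lceil(\ell-1)\sigma\rceil\big).$$
*The tableau of a component is read by (4.2) from the chain (5.5), at a very general point of its preimage in $M$ and with any adapted norm. In particular, the number of components is $K_{\lambda\nu}$.*

*Proof.* By Theorem 3.2, both $\mathcal C(A)$ and $Z(\lambda_1,\dots,\lambda_r)$ are preimages of $\mathcal N_\lambda$ under linear surjections. It remains to compute $\alpha$ for $\tau=\lambda$.

In this case $b_{s-d}=|\lambda|-\lambda_{\le d-1}$ for $1\le d\le s$. So we need the least concave majorant of the points $(0,0)$ and $(d,\lambda_{\le d-1})$. For $d<\ell$ we have $\lambda_{\le d-1}<d\lambda_d$, so the ratios $\lambda_{\le d-1}/d$ increase up to $d=\ell$. Also $\sigma\ge\lambda_\ell$. The majorant therefore has slope $\sigma$ on $[0,\ell]$, followed by the slopes $\lambda_\ell,\dots,\lambda_r$.

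Reading these slopes backwards gives $H$, and hence the stated content. It is a rearrangement of $\nu$. ∎

**Example 3.** For $\lambda=(4,2)$, the equations (3.2) determine $x_{11}$ and leave $x_{12}x_{21}\equiv0\bmod z^2$. The components are
$$x_{12}\equiv0\bmod z^2,\qquad x_{21}\equiv0\bmod z^2,\qquad x_{12}\equiv x_{21}\equiv0\bmod z.$$
Here $\nu=(2,2,2)$. There are three tableaux, with second rows $22$, $23$ and $33$.

## 6 Irreducibility and reducedness

We first compare the number of components with Weyl's dimension formula.

**Theorem 6.1.** *The number of components of $\mathcal N_\lambda$ is at most*
$$\prod_{1\le i<j\le r}\frac{\lambda_i-\lambda_j+j-i}{j-i},$$
*with equality if and only if $|\lambda|\le(r+1)\lambda_r$.*

*Proof.* The product is the dimension of the irreducible $GL_r$-module $V_\lambda$. If $\ell\le r$, then $\nu_s=\lambda_r$. If $\ell=s$, then $|\lambda|<s\lambda_r$. In both cases $\nu_s\le\lambda_r$.

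Remove the entries equal to $s$ from a tableau of content $\nu$, and apply Pieri's rule. This shows that $K_{\lambda\nu}$ is the multiplicity of the weight $(\nu_1,\dots,\nu_r)$ in $V_\lambda\otimes\operatorname{Sym}^{\nu_s}(\mathbb C^r)^*$. Hence
$$K_{\lambda\nu}=\sum_{w_1\ge\nu_1,\dots,w_r\ge\nu_r}\dim V_\lambda(w)\le\dim V_\lambda .$$
All weights of $V_\lambda$ have entries at least $\lambda_r$, and some weight has $w_1=\lambda_r$. So equality holds exactly when $\nu_1\le\lambda_r$.

This condition implies $|\lambda|\le s\lambda_r$. Conversely, $|\lambda|\le s\lambda_r$ gives $\ell\sigma\le|\lambda|-(s-\ell)\lambda_r\le\ell\lambda_r$, and so $\nu_1=\lceil\sigma\rceil\le\lambda_r$. ∎

Let $n_1,n_2,\dots$ be the multiplicities of the distinct nonzero parts of $\lambda$, starting from the largest part. Put $\lambda^-=(\lambda_1-1,\lambda_2,\dots,\lambda_r,1)$.

**Theorem 6.2.** *The number of generically reduced components of $\mathcal N_\lambda$ is*
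$$K_{\lambda\lambda^-}=\prod_{i\ge2}(n_i+1).$$
*In particular, $\mathcal N_\lambda$ is irreducible if and only if $\lambda$ is a rectangle.*

*Proof.* The differential of (3.2) at $X$ is an $\mathcal O$-linear map $M\to\bigoplus_{d\le r}\mathcal O/z^{\lambda_d}$. By Nakayama's lemma, it is onto exactly when it is onto modulo $z$. Solving the equations one power of $z$ at a time, we see that the smooth locus of $Z(\lambda)$ is an iterated affine bundle over the smooth locus of
$$\{\bar X:\bar f_1=\dots=\bar f_r=0\}.$$
The latter scheme is reduced by Lemma 3.1. So the required number is the number of components of $Z(1,\dots,1)$.

For $\tau=(1,\dots,1)$, the increments of $b$ are $1,\lambda_r,\dots,\lambda_2,\lambda_1-1$. They weakly increase, except for a possible final drop by one. So $\alpha$ is a rearrangement of $\lambda^-$, and Theorem 5.3 gives $K_{\lambda\lambda^-}$ components.

In a tableau of content $\lambda^-$, the first $d$ rows contain exactly one entry greater than $d$, for each $d\le r$. Such a tableau is described by a set $I\subset[r]$ containing $1$. Each row $i\in I$ ends with the next element of $I\cup\{s\}$, and every other entry equals its row number.

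The columns are strictly increasing exactly when $i\in I$ and $\lambda_i=\lambda_{i+1}$ imply $i+1\in I$. Thus $I$ contains the whole first group of equal parts and an arbitrary final segment of every other group. This gives the product.

The product exceeds $1$ unless $\lambda$ is a rectangle. For a rectangle, Theorem 6.1 gives irreducibility. ∎

**Theorem 6.3.** *The scheme $\mathcal N_\lambda$ is reduced if and only if one of the following holds:*

*(i) $\lambda=(a,\dots,a)$ or $\lambda=(a+1,a,\dots,a)$;*

*(ii) $\lambda=(a,1,\dots,1)$;*

*(iii) $\lambda_1\le3$ and $\lambda_2\le2$.*

*Proof.* A complete intersection is reduced exactly when all its components are generically reduced. So $\mathcal N_\lambda$ is reduced exactly when $K_{\lambda\nu}\le K_{\lambda\lambda^-}$.

We use one property of $\nu$. If a composition $\mu$ of $|\lambda|$ satisfies
$$\mu_{\le d}\ge\lambda_{\le d-1}\qquad(1\le d\le s), \tag{6.1}$$
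then its decreasing rearrangement dominates $\nu$. For $d\ge\ell$ this follows from $\nu_{\le d}=\lambda_{\le d-1}$. For $d<\ell$ it follows because $\nu_1,\dots,\nu_\ell$ are as equal as possible.

*Sufficiency.* In case (i), the bound of Theorem 6.1 is $1$ or $r$, respectively, and it equals $K_{\lambda\lambda^-}$. In the other two cases we may assume that $\lambda$ is not a rectangle.

In case (ii), a tableau of content $\nu$ is determined by its first column, which is an $r$-subset of $[r+1]$ containing $1$. So $K_{\lambda\nu}\le r=K_{\lambda\lambda^-}$.

In case (iii), all entries of $\lambda^-$ are $1$ or $2$. Its rearrangement is thus the least partition of $|\lambda|$ with at most $s$ parts. Since $\lambda^-$ satisfies (6.1), this rearrangement equals $\nu$.

*Necessity.* Suppose that none of (i)–(iii) holds. Then $\lambda_2\ge2$, and we are in one of two cases:

(a) $m=\lambda_1>\lambda_2$ and $m\ge4$. Put $m'=m-2$ and $\rho=(\lambda_2,\dots,\lambda_r)$.

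(b) $m=\lambda_1=\lambda_2\ge3$. Put $m'=m-1$, and let $\rho$ be the partition with parts $m-1,\lambda_3,\dots,\lambda_r$.

In both cases, $\lambda^-$ is a rearrangement of $(m'+1,1,\rho)$. Let $\mu$ be the rearrangement of $(m',2,\rho)$ that begins with $(m-2,\lambda_2)$ in case (a), or with $(m-1,m-1)$ in case (b), and lists the remaining entries in decreasing order. Then $\mu_{\le d}=\lambda_{\le d}-\min(2,\lambda_d)$ for $2\le d\le r$. So (6.1) holds, and $K_{\lambda\nu}\ge K_{\lambda\mu}$.

For complete symmetric functions and Schur functions we have $\mathsf h_{m'}\mathsf h_2-\mathsf h_{m'+1}\mathsf h_1=\mathsf s_{(m',2)}$. Therefore
$$K_{\lambda\mu}-K_{\lambda\lambda^-}=K_{\lambda/(m',2),\,\rho}.$$
Filling each column of a skew diagram with $1,2,\dots$ gives a semistandard tableau. By Schur positivity, the right side is therefore positive whenever the column lengths of $\lambda/(m',2)$ are majorized by the conjugate partition $\rho'$. We check this in each case.

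In case (a), $\rho'=(k_1-1,\dots,k_m-1)$. The column lengths arise from $\rho'$ by moving one unit from position $2$ to position $m$, and one from position $1$ to position $m-1$. We have $k_2>k_m=1$. Also $k_1>k_{m-1}$, because (i) fails.

In case (b), $\rho'=(k_1-1,\dots,k_{m-1}-1,k_m-2)$. The column lengths arise by moving one unit from position $2$ to position $m$, and then one from position $1$ to position $m$. We have $k_2\ge k_m$. Also $k_1>k_m$, because $\lambda$ is not a rectangle.

Each move goes from an entry to a strictly smaller one, so the majorization holds. Hence $K_{\lambda\nu}>K_{\lambda\lambda^-}$. ∎

**Example 4.** The following Jordan types are not covered by the earlier formulas.

| $\lambda$ | $\nu$ | components | generically reduced components |
|---|---|---|---|
| $(3,2,1)$ | $(2,2,1,1)$ | 4 | 4 |
| $(4,2,1)$ | $(2,2,2,1)$ | 6 | 4 |
| $(3,3,2)$ | $(2,2,2,2)$ | 3 | 2 |
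| $(4,3,2)$ | $(3,2,2,2)$ | 6 | 4 |
| $(5,4,3)$ | $(3,3,3,3)$ | 8 | 4 |

## 7 Conclusion

For every singular complex matrix, we have indexed the components of the cone of admissible infinitesimal parts by semistandard tableaux, and decided when this cone is irreducible or reduced. The same statements hold for all tangent cones to the variety of complex nilpotent matrices, and for the null-cones of centralisers of nilpotent elements in $\mathfrak{gl}_n(\mathbb C)$.

The following problems are not treated here:

- Finding the multiplicities of the components that are not generically reduced.
- Describing the admissible directions when only real perturbations are allowed.
- Finding the components when the index of the perturbed matrices is also bounded, which leads to tangent cones of smaller nilpotent orbit closures.
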